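\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{A Tangent and a Chord: A Short Proof of the Wald-Kernel Bound for Sequential Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A sequential detector can be trained by minimizing an upper bound on the sampling cost of Wald's test. The Wald-Kernel method of Teng and Ertin rests on such a bound, which they derive from convex conjugacy and Wald's formulas for the error rates and the expected test length. We prove the bound from the fact that the logarithm lies below its tangent and above its chord. The argument consists of one pointwise estimate and one finite telescoping sum, and it quotes no result of sequential analysis. It also quantifies the zero-overshoot approximation: increments of at most a fraction $\delta$ of the boundaries cost a factor of at most $(1+\delta)^3$. As a supplement, we show by example that the accompanying consistency statements need a feasibility condition, and we prove them under that condition.
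\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{A}{sequential} test observes data only until the evidence suffices for a decision. For two known densities, Wald's sequential probability ratio test (SPRT) adds up log-likelihood ratios until the sum leaves an interval~\cite{wald}. When only training samples are available, the function to be added up has to be learned.

Teng and Ertin~\cite{te} choose this function by minimizing a proxy for the average test length under two normalization constraints. Their main result~\cite[Theorem~1]{te} says that the minimum bounds the sampling cost of the SPRT from above. Their proof quotes Wald's formulas and then applies the conjugate representation of Nguyen {\em et al.}~\cite{nwj} to two divergences.

Here we give a direct proof. A tangent to the logarithm shows that each denominator of the objective is positive and at most the corresponding divergence. A chord of the logarithm bounds the stopping time. Both devices are classical, and the first is Gibbs' inequality. Our contribution is to reduce the whole theorem, including its input from sequential analysis, to these two steps. The proof needs no duality, no prior proof that the test stops, no optional stopping at an unbounded time and no calculation of the error probabilities.

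Section~\ref{sec:problem} fixes the notation, and Section~\ref{sec:bound} states the bound. Its complete proof is Appendix~\ref{app:main}, which depends on none of the other results. Section~\ref{sec:cons} treats consistency, Section~\ref{sec:prev} discusses earlier arguments, Section~\ref{sec:ex} gives the counterexample, and Section~\ref{sec:conc} concludes.

\section{Problem Statement}\label{sec:problem}

Under hypothesis $\mathrm{H}_i$, $i\in\{0,1\}$, which has prior probability $\pi_i>0$, the observations $\mathbf{x}_1,\mathbf{x}_2,\dots$ are i.i.d.\ with law $P_i$. The two laws are distinct and mutually absolutely continuous, and $r=\mathrm{d}P_1/\mathrm{d}P_0$. We write $Pf=\int f\,\mathrm{d}P$, and $\E_i$ for expectation under $\mathrm{H}_i$. A positive measurable function $u$, regarded as a candidate for $r$, has the two drifts
\[
d_0(u)=-P_0\log u,\qquad d_1(u)=P_1\log u .
\]
Thus $d_0(r)=\D_{01}$ and $d_1(r)=\D_{10}$ are the Kullback--Leibler divergences, assumed finite as in~\cite{te}. The notation $u\not\equiv1$ means that $u$ is not almost surely equal to $1$.

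\subsection{Wald's Sequential Probability Ratio Test}

An error requirement consists of a false alarm level $\alpha>0$ and a miss level $\beta>0$ with $\alpha+\beta<1$. It determines the boundaries and weights of~\cite{te}:
\begin{gather*}
a=\log\frac{\beta}{1-\alpha}<0,\qquad b=\log\frac{1-\beta}{\alpha}>0,\\
\omega_0=-(1-\alpha)a-\alpha b,\qquad \omega_1=\beta a+(1-\beta)b .
\end{gather*}
The weights are divergences between distinct Bernoulli laws, so they are positive.

The \emph{test based on $u$} forms $S_n=\sum_{k\le n}\log u(\mathbf{x}_k)$ and stops at $N=\inf\{n:S_n\notin(a,b)\}$. It chooses $\mathrm{H}_1$ if $S_N\ge b$ and $\mathrm{H}_0$ if $S_N\le a$. We denote its error probabilities by $\mathrm{P_F}(u)$ and $\mathrm{P_M}(u)$, and put
\[
\mathrm{N}_i(u)=\E_iN,\qquad \mathrm{T}(u)=\pi_0\mathrm{N}_0(u)+\pi_1\mathrm{N}_1(u).
\]
The SPRT is the test based on $r$.

\begin{definition}[overshoot factor]
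A test has overshoot factor $\lambda\ge1$ if, almost surely under both hypotheses, $S_{N\wedge n}\in[\lambda a,\lambda b]$ for every $n$. Zero overshoot means $\lambda=1$.
\end{definition}

If $\delta a\le\log u\le\delta b$, then $\lambda=1+\delta$ is an overshoot factor. Teng and Ertin assume that this holds for $r$ with a small $\delta$, and they calculate as though $\lambda=1$.

The setting is invariant under the exchange
\begin{equation}\label{eq:swap}
\begin{gathered}
P_0\leftrightarrow P_1,\qquad \alpha\leftrightarrow\beta,\\
(u,r,a,b)\mapsto(1/u,1/r,-b,-a),
\end{gathered}
\end{equation}
which swaps the indices of $d_i$, $\omega_i$ and $\mathrm{N}_i$. It is therefore enough to argue under $\mathrm{H}_1$.

\section{The Wald-Kernel Bound}\label{sec:bound}

Let $\cR$ be any class of positive measurable functions. The Wald-Kernel problem is
\begin{equation}\label{eq:problem}
\begin{split}
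\mathrm{C}^\star=\inf_{u\in\cR,\ u\not\equiv1}\ &\mathrm{C}(u),\qquad
\mathrm{C}(u)=\frac{\pi_0\omega_0}{d_0(u)}+\frac{\pi_1\omega_1}{d_1(u)},\\
\text{s.t.}\quad&P_0u=1,\qquad P_1u^{-1}=1 .
\end{split}
\end{equation}
In its \emph{relaxed} form, both constraints read ``$\le1$''.

\begin{theorem}[Teng and Ertin]\label{thm:main}
In either form of problem~\eqref{eq:problem},
\begin{equation}\label{eq:main}
\frac{\pi_0\omega_0}{\D_{01}}+\frac{\pi_1\omega_1}{\D_{10}}\le\mathrm{C}^\star .
\end{equation}
If the SPRT has zero overshoot, its average stopping time satisfies $\mathrm{T}(r)\le\mathrm{C}^\star$.
\end{theorem}

See Appendix~\ref{app:main} for the proof. The left side of~\eqref{eq:main} is what~\cite{te} takes as the sampling cost of the SPRT, so~\eqref{eq:main} alone is the inequality established there. It is an equality when $r\in\cR$, since $r$ is feasible.

The same chord accounts for overshoot. It also shows why the constraints enforce the error requirement.

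\begin{theorem}\label{thm:over}
Let $u\not\equiv1$ satisfy $P_0u=P_1u^{-1}=1$, and let its test have overshoot factor $\lambda$. Then
\[
\frac{\omega_i}{d_i(u)}\le\mathrm{N}_i(u)\le\lambda^3\frac{\omega_i}{d_i(u)},\qquad i=0,1 .
\]
The first inequality is strict if $S_N\notin\{a,b\}$ with positive probability. Moreover $\mathrm{P_F}(u)\le e^{-b}$ and $\mathrm{P_M}(u)\le e^{a}$. If $\lambda=1$, then $\mathrm{P_F}(u)=\alpha$ and $\mathrm{P_M}(u)=\beta$.
\end{theorem}

See Appendix~\ref{app:over} for the proof. In particular, whenever $\delta a\le\log r\le\delta b$, we have with no approximation
\[
\mathrm{T}(r)\le(1+\delta)^3\,\mathrm{C}^\star .
\]
Some correction is unavoidable: if $r\in\cR$ and the SPRT can overshoot, then $\mathrm{T}(r)>\mathrm{C}(r)=\mathrm{C}^\star$.

\section{Consistency}\label{sec:cons}

Let $P_{0m}$ and $P_{1m}$ be the empirical distributions of two i.i.d.\ training samples whose sizes tend to infinity with $m$. Replacing $P_i$ by $P_{im}$ in either form of~\eqref{eq:problem} gives drifts $d_{im}$, an objective $\mathrm{C}_m$ and empirical constraints. We set $1/0=+\infty$. As in~\cite{te}, we suppose that a minimizer $u_m$ exists for large $m$. The following are the hypotheses of~\cite[Theorems~2 and~3]{te}, with the usual measurability conventions.

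\begin{assumption}\label{as:class}
The function $\log r$ is bounded, and $r\in\cR$ up to a null set. For $i=0,1$, the envelope $\sup_{u\in\cR}|\log u|$ is $P_i$-integrable. At every fixed radius, the empirical $L^1$ entropy of $\log\cR$ on $n$ samples from $P_i$ is $o(n)$ in probability.
\end{assumption}

Entropy here is the logarithm of the covering number, so a bound on bracketing entropy also suffices. These hypotheses do not by themselves imply consistency, because $r$ need not satisfy the empirical constraints (Section~\ref{sec:ex}). The next theorem identifies exactly what is missing.

\begin{theorem}\label{thm:cons}
Under Assumption~\ref{as:class}, the following are equivalent for almost every training sequence:
\begin{itemize}
\item[(i)] for large $m$ there are empirically feasible $v_m\in\cR$ with $\log v_m\to\log r$ in $L^1(P_0+P_1)$;
\item[(ii)] $d_{0m}(u_m)\to\D_{01}$ and $d_{1m}(u_m)\to\D_{10}$;
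\item[(iii)] $\log u_m\to\log r$ in $L^1(P_0+P_1)$.
\end{itemize}
They hold almost surely if $cr^t\in\cR$ for all $(c,t)$ near $(1,1)$. In the relaxed form it suffices that $r^t\in\cR$ for all $t<1$ near~$1$.
\end{theorem}

See Appendix~\ref{app:cons} for the proof. Statement (ii) is the conclusion of~\cite[Theorem~2]{te}. The Wald-Kernel algorithm uses the relaxed constraints, and the condition given for them holds whenever $\log\cR$ is convex and contains $0$.

In~\cite[Theorem~3]{te}, the learned test is evaluated through Wald's approximations. These are continuous functions of the drifts and of the positive roots $\tau_0,\tau_1$ of
\[
P_0u_m^{\tau_0}=1,\qquad P_1u_m^{-\tau_1}=1,
\]
and they presuppose that the learned increments are small compared with the boundaries. We treat both the approximations and the exact quantities.

\begin{theorem}\label{thm:perf}
Under Assumption~\ref{as:class}, fix a training sequence for which (iii) holds, so that $d_i(u_m)\to d_i(r)$.
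\begin{itemize}
\item[(a)] If the $\log u_m$ are uniformly bounded, then $\tau_0,\tau_1\to1$.
\item[(b)] If the walk based on $r$ almost surely never equals $a$ or $b$, then $\mathrm{P_F}(u_m)$, $\mathrm{P_M}(u_m)$, $\mathrm{N}_0(u_m)$ and $\mathrm{N}_1(u_m)$ converge to their values at $r$.
\end{itemize}
\end{theorem}

See Appendix~\ref{app:perf} for the proof. The condition in (b) excludes only countably many values of each boundary.

\section{Comparison to Previous Works}\label{sec:prev}

We know of no proof of Theorem~\ref{thm:main} as such besides that of Teng and Ertin. One can, however, be assembled from standard results, and we compare with that route as well.

\subsection{Variational Approaches}

The proof in~\cite[Appendix~A]{te} computes the conjugate of $-\log$ and writes each divergence as a supremum, following~\cite{nwj}. It then makes the two dual functions reciprocal and imposes the constraints. Inverting the resulting lower bounds requires them to be positive, which is not verified there.

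The inequality $d_1(u)\le\D_{10}$ for $P_0u\le1$ is Gibbs' inequality. It underlies the density ratio estimator of Sugiyama {\em et al.}~\cite{kliep} and the log-optimality of the likelihood ratio among e-variables~\cite{shafer,lrr}. Larsson {\em et al.}~\cite{lrr} also use $\log x\ge1-1/x$ to obtain the sign of an expected logarithm. Our tangent step combines these two known estimates in one line, and we claim no novelty for either.

\subsection{Martingale Approaches}

Both routes above still need Wald's formula for the test length~\cite{wald}. Its usual derivation first shows that $N$ has finite mean. It then stops an exponential martingale at $N$, solves for the error probabilities, and substitutes them into Wald's equation; compare~\cite[Appendix~C]{te}. The chord replaces these four steps by one inequality at a bounded time. This is the saving over the route through standard results.

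Bounding the mean of a convex function by its chord is the Edmundson--Madansky inequality~\cite{madansky}. The telescoping sum is the additive drift argument, surveyed in~\cite{kotzing}, and our potential is the one that gives the duration of the gambler's ruin. Absorbing overshoot by moving the boundaries is also classical~\cite[Chapter~XIV]{feller}, and the error bounds in Theorem~\ref{thm:over} follow Wald. Lorden~\cite{lorden} bounds the expected overshoot for unbounded increments, while Fischer and Ramdas~\cite{fr} modify the statistic to avoid overshoot.

\subsection{Empirical Process Approaches}

Theorem~\ref{thm:cons} follows the pattern of~\cite[Theorem~1]{nwj}, where a uniform law of large numbers forces the gap in a variational inequality to vanish. That theorem concerns an unconstrained estimator and assumes an integrable envelope for the ratios themselves. We use a Lipschitz minorant of the gap, so conditions on their logarithms suffice.

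\section{Synthetic Example}\label{sec:ex}

This example shows that Assumption~\ref{as:class} does not imply consistency under the equality constraints. On $[0,1]$ take the densities $p_0(x)=1$ and $p_1(x)=x+\frac12$. Let $\cR$ consist of $r=p_1$ and of all functions with values in $[\frac12,2]$ that are constant on each half of the interval. The class $\log\cR$ is compact in the uniform norm, so Assumption~\ref{as:class} holds, even with bracketing entropy.

The average $P_{0m}r$ has a continuous distribution. Hence, almost surely, $r$ is infeasible for every $m$. Let $p\to\frac12$ and $q\to\frac38$ be the masses that $P_{0m}$ and $P_{1m}$ give to the left half. For a step function with values $(y,z)$ the constraints are
\[
py+(1-p)z=1,\qquad \frac qy+\frac{1-q}z=1 .
\]
For large $m$, eliminating $z$ leaves a quadratic equation. The only solutions are thus $(1,1)$, which is excluded, and $\bigl(\frac qp,\frac{1-q}{1-p}\bigr)$. So $u_m$ converges uniformly to the step function $\bar u$ with values $(\frac34,\frac54)$, and
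\[
d_{1m}(u_m)\to d_1(\bar u)=0.0315\ldots<0.0427\ldots=\D_{10}.
\]
This contradicts~\cite[Theorem~2]{te} as printed. The proof there infers $P_1\log(u_m/r)\to0$ from $r\in\cR$ alone.

Since $P_0\bar u=P_1\bar u^{-1}=1$, the proof of Theorem~\ref{thm:perf}(a) applies with $\bar u$ in place of $r$. The approximation to $\mathrm{N}_1(u_m)$ in~\cite[Theorem~3]{te} therefore tends to $\omega_1/d_1(\bar u)$ instead of $\omega_1/\D_{10}$. Theorem~\ref{thm:main} is unaffected.

\section{Conclusion}\label{sec:conc}

The Wald-Kernel bound follows from two linear estimates of the logarithm. The tangent compares a normalized function with the likelihood ratio, and the chord converts a drift into a bound on the test length. A longer chord controls overshoot. The gap between the logarithm and its tangent gives consistency as soon as the true ratio can be approached by empirically feasible functions.

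\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\emph{The tangent.} Let $u\not\equiv1$ satisfy $P_0u\le1$ and $P_1u^{-1}\le1$. The inequality $\log t\le t-1$, at $t=1/u$ and at $t=u/r$, gives
\begin{equation}\label{eq:tangent}
1-\frac1u\ \le\ \log u\ \le\ \log r+\frac ur-1 ,
\end{equation}
with strict inequality on the left wherever $u\ne1$. Since $P_1(u/r)=P_0u\le1$, both outer terms are $P_1$-integrable, and integration yields
\[
0<d_1(u)\le\D_{10}.
\]
By~\eqref{eq:swap}, also $0<d_0(u)\le\D_{01}$. This proves~\eqref{eq:main}.

\emph{The chord.} Let $\ell$ be the affine function that agrees with $-\log$ at $e^{-a}$ and $e^{-b}$, and put
\[
V(s)=\ell(e^{-s})-s .
\]
As $-\log$ is convex, $V\ge0$ on $[a,b]$. As $\beta e^{-a}+(1-\beta)e^{-b}=1$, we have $V(0)=\beta a+(1-\beta)b=\omega_1$.

Consider the test based on any $u$ as above with $P_1u^{-1}=1$. Because $\ell$ is affine, $P_1V(s+\log u)=V(s)-d_1(u)$ for every $s$. The event $\{N\ge k\}$ is determined by the first $k-1$ observations, and on it $S_{k-1}\in(a,b)$. Summing the expected increments of $V(S_k)$ on these events over $k=1,\dots,n$ gives
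\begin{equation}\label{eq:chord}
d_1(u)\,\E_1[N\wedge n]=V(0)-\E_1V(S_{N\wedge n}).
\end{equation}
Take $u=r$. With zero overshoot the right side is at most $\omega_1$, so letting $n\to\infty$ gives $\mathrm{N}_1(r)\le\omega_1/\D_{10}$. By~\eqref{eq:swap}, also $\mathrm{N}_0(r)\le\omega_0/\D_{01}$. Now~\eqref{eq:main} gives $\mathrm{T}(r)\le\mathrm{C}^\star$.
\end{proof}

\section{Proof of Theorem~\ref{thm:over}}\label{app:over}

\begin{proof}
Write $W(a,b)$ for $\ell(1)$ as a function of the endpoints, so that $W(a,b)=\omega_1$. Identity~\eqref{eq:chord} holds for every affine $\ell$. Choosing the chord with endpoints $e^{-\lambda a}$ and $e^{-\lambda b}$ gives
\[
d_1(u)\,\mathrm{N}_1(u)\le W(\lambda a,\lambda b).
\]
With $g(x)=1-e^{-x}$, linear interpolation gives
\begin{align*}
g(b-a)\,W(a,b)&=b\,g(-a)+ae^a g(b)\\
&=g(-a)\int_0^b g(y)\,\mathrm{d}y\\
&\quad+g(b)\int_a^0e^y g(y-a)\,\mathrm{d}y ,
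\end{align*}
since the two integrals equal $b-g(b)$ and $g(-a)+ae^a$. Replace $(a,b,y)$ by $(\lambda a,\lambda b,\lambda y)$. We have $g(x)\le g(\lambda x)\le\lambda g(x)$ for $x\ge0$, and $e^{\lambda y}\le e^y$ for $y\le0$. Each of the last two terms therefore grows by a factor of at most $\lambda^3$, while $g(b-a)$ does not decrease. Hence $W(\lambda a,\lambda b)\le\lambda^3\omega_1$, which is the upper bound.

In particular $N<\infty$ almost surely. Return to the original chord. Bounded convergence in~\eqref{eq:chord} gives
\[
d_1(u)\,\mathrm{N}_1(u)=\omega_1-\E_1V(S_N).
\]
The function $V$ vanishes at $a$ and $b$ and is negative outside $[a,b]$. This proves the lower bound and its strictness.

The same telescoping sum, with $e^{-s}$ in place of $V(s)$, gives $\E_1e^{-S_N}=1$. Thus $\mathrm{P_M}(u)\le e^a$. If $\lambda=1$, this identity reads $\mathrm{P_M}(u)e^{-a}+(1-\mathrm{P_M}(u))e^{-b}=1$, whose only solution is $\mathrm{P_M}(u)=\beta$. The statements under $\mathrm{H}_0$ follow from~\eqref{eq:swap}.
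\end{proof}

\section{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

We use the uniform law of large numbers in the following form~\cite[Theorem~3.7]{vdg}. Let $P_n$ be the empirical distribution of $n$ i.i.d.\ samples from $P$. If a class $\mathcal{G}$ has a $P$-integrable envelope, and its $L^1(P_n)$ entropy at every fixed radius is $o(n)$ in probability, then $\sup_{f\in\mathcal{G}}|P_nf-Pf|\to0$ almost surely.

\begin{proof}
The function $\psi(z)=e^{-|z|}-1+|z|$ is even, convex, $1$-Lipschitz and positive for $z\ne0$. It satisfies $z+\psi(z)\le e^z-1$: this is an equality for $z\le0$, and it says $z\le\sinh z$ for $z>0$. Taking $z=\log(u/r)$ sharpens the right half of~\eqref{eq:tangent} to
\[
f_u:=r\,\bigl(z+\psi(z)\bigr)\le u-r .
\]
We have $f_r=0$ and $|f_u-f_v|\le2\|r\|_\infty|\log u-\log v|$. So the class $\{f_u:u\in\cR\}$ inherits the envelope and entropy conditions from $\log\cR$. We work on the almost sure event on which the uniform laws for these classes hold, $P_{0m}r\to1$, and the same is true after the exchange~\eqref{eq:swap}.

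Put $z_m=\log(u_m/r)$. Feasibility gives $P_{0m}f_{u_m}\le1-P_{0m}r\to0$, while
\[
P_0f_{u_m}=d_1(u_m)-d_1(r)+P_1\psi(z_m).
\]
The uniform laws and~\eqref{eq:swap} now give, for $i=0,1$,
\begin{equation}\label{eq:gap}
0\le d_{im}(u_m)\le d_i(r)-P_i\psi(z_m)+o(1).
\end{equation}
Here the lower bound is the left half of~\eqref{eq:tangent}, integrated against the empirical distribution. By~\eqref{eq:gap}, each of the two terms of $\mathrm{C}_m(u_m)$ has lower limit at least the corresponding term of $\mathrm{C}(r)$.

If (i) holds, then $\mathrm{C}_m(u_m)\le\mathrm{C}_m(v_m)\to\mathrm{C}(r)$ by the uniform law. Both terms must then converge to those of $\mathrm{C}(r)$, which is (ii). If (ii) holds, then~\eqref{eq:gap} and Jensen's inequality give $\psi(P_i|z_m|)\le P_i\psi(z_m)\to0$, which is (iii). Finally, (iii) gives (i) with $v_m=u_m$.

For the sufficient conditions, put $A(t)=P_0r^t$ and $B(t)=P_1r^{-t}$. These functions are strictly convex and equal $1$ at $t=0$ and $t=1$. Hence both are below $1$ on $(0,1)$ and above $1$ on $(1,\infty)$. Their empirical versions $A_m,B_m$ have a common Lipschitz constant on $[0,2]$, because $\log r$ is bounded. By the strong law at rational $t$, they converge uniformly on $[0,2]$ almost surely.

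In the relaxed form, $r^t$ is therefore eventually feasible for each fixed $t<1$ near $1$. So $v_m=r^{t_m}$ satisfies (i) if $t_m\uparrow1$ slowly enough.

For the equality form, the intermediate value theorem gives $t_m\to1$ with $A_m(t_m)B_m(t_m)=1$ for large $m$. Then $v_m=r^{t_m}/A_m(t_m)$ meets both constraints exactly, and so is feasible in either form. Since $A_m(t_m)\to1$, it eventually lies in $\cR$ and satisfies (i).
\end{proof}

\section{Proof of Theorem~\ref{thm:perf}}\label{app:perf}

\begin{proof}
(a) By bounded convergence, $P_0u_m^t\to A(t)$ for each $t>0$. Given $0<\varepsilon<1$, for large $m$ the function $t\mapsto P_0u_m^t$ is thus below $1$ at $1-\varepsilon$ and above $1$ at $1+\varepsilon$. It is convex and equals $1$ at $t=0$, so $\tau_0$ is unique and lies between these two points. The claim for $\tau_1$ follows from~\eqref{eq:swap}.

(b) Fix $i$ and run all tests on the same observations from $P_i$. For each $n$,
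\[
\E_i\max_{k\le n}|S_k(u_m)-S_k(r)|\le n\,P_i|\log(u_m/r)|\to0 .
\]
The walk based on $r$ has nonzero drift, so it leaves $(a,b)$ almost surely. Up to that time its distance from $\{a,b\}$ is positive. Hence, with probability tending to one, the two tests stop at the same time with the same decision. The error probabilities therefore converge, and the stopping times converge in probability.

By the law of large numbers, choose $k$ with $\Pr(|S_k(r)|>b-a+1)>\frac12$. For large $m$ we then have $\Pr(|S_k(u_m)|>b-a)\ge\frac12$. The test cannot continue through a block of $k$ increments whose sum exceeds $b-a$ in absolute value. Disjoint blocks are independent, so $\Pr(N>jk)\le2^{-j}$ for the test based on $u_m$. The stopping times are thus uniformly integrable for large $m$, and their means converge.
\end{proof}

\begin{thebibliography}{99}

\bibitem{te}
D.~Teng and E.~Ertin, ``Wald-Kernel: Learning to aggregate information for sequential inference,'' arXiv:1508.07964.

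\bibitem{wald}
A.~Wald, \emph{Sequential Analysis}. Wiley, 1947.

\bibitem{nwj}
X.~Nguyen, M.~J. Wainwright, and M.~I. Jordan, ``Estimating divergence functionals and the likelihood ratio by convex risk minimization,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010; arXiv:0809.0853.

\bibitem{kliep}
M.~Sugiyama, T.~Suzuki, S.~Nakajima, H.~Kashima, P.~von B\"unau, and M.~Kawanabe, ``Direct importance estimation for covariate shift adaptation,'' \emph{Ann. Inst. Statist. Math.}, vol.~60, 2008.

\bibitem{shafer}
G.~Shafer, ``Testing by betting: A strategy for statistical and scientific communication,'' \emph{J. Roy. Statist. Soc. Ser. A}, vol.~184, 2021.

\bibitem{lrr}
M.~Larsson, A.~Ramdas, and J.~Ruf, ``The numeraire e-variable and reverse information projection,'' arXiv:2402.18810.

\bibitem{madansky}
A.~Madansky, ``Bounds on the expectation of a convex function of a multivariate random variable,'' \emph{Ann. Math. Statist.}, vol.~30, 1959.

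\bibitem{kotzing}
T.~K\"otzing, ``Theory of stochastic drift,'' arXiv:2406.14589.

\bibitem{feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~I, 3rd ed. Wiley, 1968.

\bibitem{lorden}
G.~Lorden, ``On excess over the boundary,'' \emph{Ann. Math. Statist.}, vol.~41, 1970.

\bibitem{fr}
L.~Fischer and A.~Ramdas, ``Improving Wald's (approximate) sequential probability ratio test by avoiding overshoot,'' \emph{IEEE Trans. Inf. Theory}, vol.~72, 2026; arXiv:2410.16076.

\bibitem{vdg}
S.~van de Geer, \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

\end{thebibliography}

\end{document}
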